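\documentclass{article}
\usepackage[left=1.3in,right=1.3in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diam}{diam}

\title{Exact Optimality of Dithered and Nested Quantization\\ for Correlated Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distributed training, the server often holds a prediction of a worker's gradient that the worker cannot see. Nested dithered quantization is a simple way to exploit it. We show that, for Gaussian prediction error and an arbitrary prediction, this approach is exactly optimal among scalar quantizers. If the indices are entropy coded, the dithered uniform quantizer has the least worst-case distortion \emph{at every rate}. The competitors may be randomized and may have arbitrary measurable cells. Optimality was previously known only in the high-rate limit. The proof rests on a new sharp upper bound for Fisher information in terms of entropy. Next, we consider uncoded indices with $k$ values and prove that a nested dithered quantizer is exactly optimal for every sufficiently large $k$. For blocks of any fixed dimension we find the sharp high-rate law, whose constant involves the density of the best sphere packing. These results give the exact asymptotic variance of the aggregated gradient. They also show that hiding the prediction from the workers doubles the communication of scalar quantization at low rates.
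\end{abstract}

\section{Introduction}
Data-parallel training spends much of its time moving gradients. A common remedy is to quantize each coordinate and then compress the indices \cite{qsgd}. Since all workers estimate the same gradient, a server that has decoded some of them can predict the next one. Abdi and Fekri \cite{af} proposed to use this prediction without sending it to the worker. The worker adds a dither, rounds to a uniform grid and reduces the index modulo an integer, and the server resolves the ambiguity from its prediction. They bounded the error of this scheme and demonstrated its savings experimentally. This leaves a basic question: how much can \emph{any} quantizer of individual coordinates gain from the correlation, and which one gains the most?

Earlier work on this question falls into two groups. The first allows long blocks or disregards constants. The Wyner--Ziv theorem \cite{wz} gives the limit for unbounded block length, and high-dimensional nested lattices attain it for Gaussian noise \cite{zse}. For distributed mean estimation, modulo quantizers have guarantees that are tight up to constant or slowly growing factors \cite{davies,mst}. Barnes and \"Ozg\"ur \cite{bo} bound the Fisher information of a message by its mutual information, and \cite{kd,kv} prove limitations of non-adaptive one-bit protocols. These results do not identify a best quantizer in our setting.

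The second group fixes the dimension of the quantizer. Rebollo-Monedero et al.\ \cite{rebollo} extended high-rate theory to side information, and found uniform quantization with Slepian--Wolf coding to be asymptotically optimal as the rate grows. At finite rates there are necessary conditions and iterative design algorithms \cite{tu}. For uncoded indices, nested lattices were analyzed in \cite{servetto,liu,ling}, where the roles of a good fine quantizer and a good coarse packing appear, as does a growing gap to the Wyner--Ziv limit. Those analyses concern lattice constructions. A converse for all quantizers must deal with disconnected cells and a nonconvex objective. Even without side information, optimal entropy-coded scalar quantizers are known explicitly only for special sources, such as the exponential, Laplacian and uniform \cite{sullivan,gl}.

\textbf{Our Contributions.}
This paper belongs to the second group. We use the correlation model of \cite{af} with Gaussian noise. We first determine the whole rate--distortion curve of entropy-coded scalar quantization, and show that one dithered uniform quantizer attains each of its points (Thm.~\ref{thm:entropy}). This includes the low rates that matter in training: the entropy-coded experiments of \cite{af} use less than $0.2$ bit per coordinate. Next, we prove that without entropy coding the nested dithered quantizer is exactly optimal once the number of levels exceeds an absolute constant (Thm.~\ref{thm:nested}). We then prove an analogue of Zador's theorem for fixed-length block quantizers with side information (Thm.~\ref{thm:block}). Finally, we determine the least asymptotic variance of a gradient aggregated from many workers (Cor.~\ref{cor:workers}). All proofs are in the appendices.

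\subsection{Notations}
Rates are in nats. We write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function, $\bar\Phi=1-\Phi$, and $\lfloor x\rceil$ for the integer nearest to $x$. Lebesgue measure is $|A|$, and $|g|=\int g$ for $g\ge0$. We set
\[
 q_\Delta=\phi*\one_{[-\Delta/2,\Delta/2]} .
\]
The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{Preliminaries}
\subsection{Quantization with Side Information}
One coordinate of a worker's gradient is
\[
 x=y+z,\qquad z\sim\mathcal N(0,1).
\]
The prediction $y$ is an arbitrary real number known only to the server. Any other known noise variance reduces to this case by scaling.

\begin{definition}[Scalar Quantizer]
A scalar quantizer consists of a random seed $\omega$, independent of $z$ and shared with the server, and countably many measurable functions $g_s(x;\omega)\ge0$ with $\sum_sg_s=1$. The worker sends the index $S=s$ with probability $g_s(x;\omega)$. The quantizer has \emph{$k$ levels} if there are at most $k$ indices. Its rate and distortion at $y$ are
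\[
 R(y)=H(S\mid\omega),\qquad D(y)=\E\big(x-\E[x\mid S,\omega]\big)^2 ,
\]
both computed with $x\sim\mathcal N(y,1)$.
\end{definition}

The definition covers nonuniform grids, companding, stochastic rounding, random sparsification, time sharing and any reuse of indices. As in \cite{rebollo}, the rate is that of ideal Slepian--Wolf coding \cite{sw} of the indices of many coordinates, for which the worker does not need $y$.

\subsection{Dithered and Nested Quantization}
The \emph{dithered quantizer} with step $\Delta$ uses a seed $u$ uniform on $[-\Delta/2,\Delta/2]$ and sends $S=\lfloor(x+u)/\Delta\rceil$. Knowing $(S,u)$ is equivalent to knowing $\Delta S-u=x+e$, where $e$ is uniform on $[-\Delta/2,\Delta/2]$ and independent of $x$ \cite{schuchman}. The \emph{nested dithered quantizer} with steps $(\Delta,k\Delta)$ sends $S\bmod k$, which reveals $x+e$ modulo $k\Delta$. For both quantizers, $R(y)$ and $D(y)$ do not depend on $y$. These are the encoders of \cite{af}. We decode by the conditional mean instead of the modulo-linear rule used there.

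\subsection{The Cost of a Cell}
Let $g:\R\to[0,1]$ be measurable and $p=\phi*g$. The measure $g(x)\phi(x-y)\,dx$ has mass $p(y)$ and mean $f_g(y)=y+p'(y)/p(y)$. Therefore
\[
 V_g(y):=\min_t\int(x-t)^2g(x)\phi(x-y)\,dx=\int(x-y)^2g(x)\phi(x-y)\,dx-\frac{p'(y)^2}{p(y)} .
\]
Summing over the cells of a quantizer, with $p_s=\phi*g_s$, gives
\begin{equation}\label{eq:fisher}
 D(y)=\E\sum_sV_{g_s}(y)=1-\E\sum_s\frac{p_s'(y)^2}{p_s(y)} .
\end{equation}
Thus $1-D(y)$ is the Fisher information that $(S,\omega)$ carries about $y$.

For $g$ of bounded support, define
\[
 \sJ(g)=\int\frac{p'^2}{p},\qquad \sH(g)=-\int p\ln p,\qquad \sM(g)=\int V_g .
\]
All three are zero if $|g|=0$. For a decoder $f$, let $\Gamma_f(x)=\int(x-f(y))^2\phi(x-y)\,dy$. Then
\begin{equation}\label{eq:M}
 \sM(g)=|g|-\sJ(g)=\min_f\int g\,\Gamma_f ,
\end{equation}
and $f_g$ attains the minimum. We write $\sM(A)$ for $\sM(\one_A)$, and $\sJ(\Delta),\sH(\Delta),\sM(\Delta)$ for the values on an interval of length $\Delta$. Averaging over the dither shows that the dithered quantizer has rate $R_\Delta$ and distortion $1-\eta_\Delta$, where
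\[
 R_\Delta=\frac{\sH(\Delta)}{\Delta}=-\frac1\Delta\int q_\Delta\ln q_\Delta,\qquad
 \eta_\Delta=\frac{\sJ(\Delta)}{\Delta}=\frac1\Delta\int\frac{q_\Delta'^2}{q_\Delta}.
\]
The rate formula is that of Zamir and Feder \cite{zf}.

\section{Optimal Quantization of Correlated Gradients}
\subsection{Dithered Quantization Is Optimal at Every Rate}
We first describe the curve traced by the dithered quantizers.

\begin{lemma}\label{lem:curve}
The map $\Delta\mapsto R_\Delta$ is a decreasing bijection of $(0,\infty)$. The function $\Psi$ defined by $\Psi(R_\Delta)=\eta_\Delta$ and $\Psi(0)=0$ is continuously differentiable, increasing and strictly concave. It satisfies $\Psi'(0)=1$ and $\Psi(\infty)=1$.
\end{lemma}

The key step is that no cell, whatever its shape, has a better tradeoff than an interval.

\begin{theorem}\label{thm:ineq}
Every measurable $g:\R\to[0,1]$ with bounded support and $|g|>0$ satisfies
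\[
 \frac{\sJ(g)}{|g|}\le\Psi\!\left(\frac{\sH(g)}{|g|}\right),
\]
with equality when $g$ is the indicator of an interval.
\end{theorem}

Equivalently, let $X$ be a bounded random variable with density at most $K$, and let $Z$ be an independent standard Gaussian. Then the Fisher information of $X+Z$ is at most $\Psi(h(X+Z)+\ln K)$, where $h$ is differential entropy. Stam's inequality bounds Fisher information from below in terms of entropy. Thm.~\ref{thm:ineq} is a sharp bound from above, with uniform distributions as extremals. Applying it to each cell gives our main result.

\begin{theorem}\label{thm:entropy}
For every $R>0$,
\[
 \min\Big\{\sup_yD(y)\ :\ \sup_yR(y)\le R\Big\}=1-\Psi(R),
\]
where the minimum is over all scalar quantizers. It is attained by the dithered quantizer with $R_\Delta=R$. More precisely, for every $T>0$, a scalar quantizer with $R(y)\le R$ on $[-T,T]$ satisfies
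\begin{equation}\label{eq:entropyT}
 \frac1{2T}\int_{-T}^TD(y)\,dy\ \ge\ 1-\Psi(R)-\frac{2(R+2)}{T}.
\end{equation}
\end{theorem}

By \eqref{eq:entropyT}, the conclusion does not come from a few exceptional predictions. No quantizer does appreciably better even on average, once the range of the gradient is large compared with the noise.

\subsection{Nested Quantization Is Optimal Without Entropy Coding}
Now let each coordinate be sent as one of $k$ symbols, with no further coding. Indices must then be reused. The question is how to color the line with $k$ colors so that the color of $x$, together with $y$, best determines $x$. For large $k$ the best coloring is cyclic, with intervals of equal length.

\begin{theorem}\label{thm:nested}
There is an absolute constant $k_0$ with the following property. For every $k\ge k_0$ there is $\Delta_k>0$ such that the nested dithered quantizer with steps $(\Delta_k,k\Delta_k)$ minimizes $\sup_yD(y)$ among all $k$-level scalar quantizers. If $D_k$ is its distortion, then every $k$-level scalar quantizer satisfies
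\begin{equation}\label{eq:nestedT}
 \frac1{2T}\int_{-T}^TD(y)\,dy\ \ge\ D_k-\frac{k+2}{2T}\qquad\text{for all }T>0.
\end{equation}
As $k\to\infty$, $\Delta_k\sim4\sqrt{\ln k}/k$ and $D_k\sim\frac43k^{-2}\ln k$.
\end{theorem}

The optimality is exact for each $k\ge k_0$. We have not computed $k_0$, and we make no claim for small alphabets such as the ternary one used in \cite{af}.

The high-rate law extends to blocks of $d$ coordinates. Define quantizers on $\R^d$ in the same way, with $z\sim\mathcal N(0,I_d)$ and with $D(y)$ the squared error per coordinate. Two classical constants appear. By Zador's theorem \cite{zador,graf}, the least mean squared distance from a uniform point of a cube of volume $v$ to a set of $K$ points is $d\,(G_d+o(1))(v/K)^{2/d}$ as $K\to\infty$, for a constant $G_d>0$. The optimal center density $\rho_d$ is the largest number of points at mutual distance at least $2$ in a cube, divided by the volume, in the limit of large cubes.

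\begin{theorem}\label{thm:block}
For fixed $d$ and $k\to\infty$, the infimum of $\sup_yD(y)$ over all $k$-level quantizers on $\R^d$ is
\[
 (1+o(1))\,4\,G_d\,\rho_d^{-2/d}\,R\,e^{-2R},\qquad R=\frac{\ln k}{d}.
\]
\end{theorem}

The coefficient $4G_d\rho_d^{-2/d}$ equals $4/3$ for $d=1$. It equals $10/9$ for $d=2$, since $G_2=5/(36\sqrt3)$ and $\rho_2=1/(2\sqrt3)$ \cite{cs}. The Wyner--Ziv limit is $e^{-2R}$. So the growing gap observed for nested lattices in \cite{liu} is shared by every fixed-length quantizer of fixed dimension.

\subsection{Distributed Training with Many Workers}
In training, the prediction comes from the workers themselves. Let $P$ workers hold $x_i=\theta+z_i$, where $\theta\in[-B,B]$ is a coordinate of the true gradient and the $z_i$ are independent standard Gaussians. Each worker applies its own scalar quantizer. The seed is common, so the dithers may be correlated in any way, but no worker sees another's message. The server estimates $\theta$ from the indices and the seed alone.

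We charge worker $i$ the rate $R_i=\sup_{|\theta|\le B}H(S_i\mid\omega)$, which lossless coding of its indices needs even if the server is told $\theta$. Let $\mathcal E(P,B)$ be the infimum of the worst-case mean squared error over all estimators and all quantizers that meet a given constraint. Without quantization, the sample mean has error $1/P$.

\begin{corollary}\label{cor:workers}
Under the constraint $\frac1P\sum_iR_i\le R$, where $R>0$,
\[
 \lim_{B\to\infty}\liminf_{P\to\infty}P\,\mathcal E(P,B)=\lim_{B\to\infty}\limsup_{P\to\infty}P\,\mathcal E(P,B)=\frac1{\Psi(R)} .
\]
If instead every quantizer has $k\ge k_0$ levels, both limits equal $1/(1-D_k)$. These values are approached when all but $o(P)$ workers use the dithered, respectively nested dithered, quantizer with independent dithers.
\end{corollary}

The optimal scheme has the two groups of workers proposed in \cite{af}, and the group that supplies the initial estimate can be a vanishing fraction. The iteration bound of \cite{af} is proportional to the gradient variance, so $R/\Psi(R)$ is a natural measure of total communication. By Lemma~\ref{lem:curve}, it decreases to one nat as $R\to0$.

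\section{Comparison with Informed Workers}
Table~\ref{tbl} compares our results with the best scalar quantizers for a worker who is told $y$. With entropy coding, not knowing $y$ costs nothing at high rates and exactly a factor of two in rate at low rates. Without entropy coding it costs an unbounded factor in distortion.

\begin{table}[h]
\centering
\caption{Asymptotically optimal performance of scalar quantizers}
\label{tbl}
\begin{tabular}{lll}
\toprule
Regime & Worker knows $y$ & Only the server knows $y$\\
\midrule
Entropy coded, $R\to0$ & $1-D\sim2R$ \cite{mn} & $1-D\sim R$\\[2pt]
Entropy coded, $R\to\infty$ & $D\sim\frac{\pi e}{6}e^{-2R}$ \cite{gn} & $D\sim\frac{\pi e}{6}e^{-2R}$ (cf.\ \cite{rebollo})\\[2pt]
$k$ levels, $k\to\infty$ & $D\sim\frac{\sqrt3\pi}{2}k^{-2}$ \cite{gn} & $D\sim\frac43k^{-2}\ln k$\\
\bottomrule
\end{tabular}
\end{table}

Long vector quantizers attain $1-D=1-e^{-2R}\sim2R$ without knowing $y$ \cite{zse}. So the factor of two cannot follow from bounds that also hold for such quantizers, like those of \cite{wz,bo}.

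\section{Conclusion}
For Gaussian gradient noise and an arbitrary prediction, the entropy-coded dithered quantizer is the best scalar quantizer at every rate. Its nested version is the best fixed-length scalar quantizer for every large alphabet. Further savings in these regimes require quantizing coordinates jointly or giving the workers information about the prediction. Our proofs use the Gaussian kernel in an essential way, and it would be useful to know for which other noise laws intervals remain extremal in Thm.~\ref{thm:ineq}.

\begin{thebibliography}{99}\small
\bibitem{qsgd} D. Alistarh, D. Grubic, J. Li, R. Tomioka and M. Vojnovic, ``QSGD: Communication-efficient SGD via gradient quantization and encoding,'' \emph{NeurIPS}, 2017.
\bibitem{af} A. Abdi and F. Fekri, ``Nested dithered quantization for communication reduction in distributed training,'' arXiv:1904.01197, 2019.
\bibitem{wz} A. Wyner and J. Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, 1976.
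\bibitem{zse} R. Zamir, S. Shamai and U. Erez, ``Nested linear/lattice codes for structured multiterminal binning,'' \emph{IEEE Trans. Inf. Theory}, 2002.
\bibitem{davies} P. Davies et al., ``New bounds for distributed mean estimation and variance reduction,'' \emph{ICLR}, 2021.
\bibitem{mst} P. Mayekar, A. T. Suresh and H. Tyagi, ``Wyner--Ziv estimators: Efficient distributed mean estimation with side information,'' \emph{AISTATS}, 2021.
\bibitem{bo} L. P. Barnes and A. \"Ozg\"ur, ``Fisher information and mutual information constraints,'' \emph{ISIT}, 2021.
\bibitem{kd} A. Kipnis and J. C. Duchi, ``Mean estimation from one-bit measurements,'' arXiv:1901.03403.
\bibitem{kv} R. Kumar and S. Vatedka, ``One-bit distributed mean estimation with unknown variance,'' arXiv:2501.18502.
\bibitem{rebollo} D. Rebollo-Monedero, S. Rane, A. Aaron and B. Girod, ``High-rate quantization and transform coding with side information at the decoder,'' \emph{Signal Processing}, 2006.
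\bibitem{tu} Z. Tu, T. J. Li and R. S. Blum, ``On scalar quantizer design with decoder side information,'' \emph{CISS}, 2006.
\bibitem{servetto} S. D. Servetto, ``Lattice quantization with side information,'' \emph{Data Compression Conf.}, 2000.
\bibitem{liu} Z. Liu, S. Cheng, A. D. Liveris and Z. Xiong, ``Slepian--Wolf coded nested lattice quantization for Wyner--Ziv coding: High-rate performance analysis and code design,'' \emph{IEEE Trans. Inf. Theory}, 2006.
\bibitem{ling} C. Ling, S. Gao and J.-C. Belfiore, ``Wyner--Ziv coding based on multidimensional nested lattices,'' arXiv:1111.1347.
\bibitem{sullivan} G. J. Sullivan, ``Efficient scalar quantization of exponential and Laplacian random variables,'' \emph{IEEE Trans. Inf. Theory}, 1996.
\bibitem{gl} A. Gy\"orgy and T. Linder, ``Optimal entropy-constrained scalar quantization of a uniform source,'' \emph{IEEE Trans. Inf. Theory}, 2000.
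\bibitem{sw} D. Slepian and J. K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, 1973.
\bibitem{schuchman} L. Schuchman, ``Dither signals and their effect on quantization noise,'' \emph{IEEE Trans. Commun. Technol.}, 1964.
\bibitem{zf} R. Zamir and M. Feder, ``On universal quantization by randomized uniform/lattice quantizers,'' \emph{IEEE Trans. Inf. Theory}, 1992.
\bibitem{zador} P. L. Zador, ``Asymptotic quantization error of continuous signals and the quantization dimension,'' \emph{IEEE Trans. Inf. Theory}, 1982.
\bibitem{graf} S. Graf and H. Luschgy, \emph{Foundations of Quantization for Probability Distributions}, Springer, 2000.
\bibitem{cs} J. H. Conway and N. J. A. Sloane, \emph{Sphere Packings, Lattices and Groups}, 3rd ed., Springer, 1999.
\bibitem{mn} D. Marco and D. L. Neuhoff, ``Low-resolution scalar quantization for Gaussian sources and squared error,'' \emph{IEEE Trans. Inf. Theory}, 2006.
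\bibitem{gn} R. M. Gray and D. L. Neuhoff, ``Quantization,'' \emph{IEEE Trans. Inf. Theory}, 1998.
\bibitem{prekopa} A. Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, 1973.
\bibitem{karlin} S. Karlin, \emph{Total Positivity}, Stanford University Press, 1968.
\bibitem{emn} R. S. Ellis, J. L. Monroe and C. M. Newman, ``The GHS and other correlation inequalities for a class of even ferromagnets,'' \emph{Commun. Math. Phys.}, 1976.
\bibitem{bl} X. Blanc and M. Lewin, ``The crystallization conjecture: A review,'' \emph{EMS Surv. Math. Sci.}, 2015.
\bibitem{gill} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, 1995.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:curve}}
Gaussian tails justify the differentiations under the integral sign below. If the noise has standard deviation $\sigma$, the entropy integral of an interval becomes $\sigma\sH(\Delta/\sigma)$. At $\sigma=1$ the heat equation reads $\partial_\sigma q_\Delta=q_\Delta''$. Differentiating in $\sigma$ and integrating by parts gives
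\[
 \sJ(\Delta)=\sH(\Delta)-\Delta\sH'(\Delta).
\]
Put $a=\Delta/2$. The mixed derivative of $\sH$ in the two endpoints of the interval is
\[
 -\sH''(\Delta)=\int\frac{\phi(y-a)\phi(y+a)}{q_\Delta(y)}\,dy .
\]
We have $\phi(y-a)\phi(y+a)=e^{-a^2}\phi(y)^2$ and $q_\Delta(y)=\Delta e^{-a^2/2}\phi(y)Z(a,y)$, where
\[
 Z(a,y)=\int_0^1\cosh(aty)\,e^{a^2(1-t^2)/2}\,dt\ \ge1 .
\]
Since $\sJ'=-\Delta\sH''$, we obtain
\begin{equation}\label{eq:Jprime}
 \sJ'(\Delta)=2e^{-a^2/2}\int_0^\infty\frac{\phi(y)}{Z(a,y)}\,dy .
\end{equation}
So $\sJ'$ is positive, strictly decreasing and at most $e^{-\Delta^2/8}$. Also $\sJ(0+)=0$ by \eqref{eq:M}, whence $\sJ\le\sqrt{2\pi}$. The right side of \eqref{eq:Jprime} is a smooth even function of $a$, equal to $1-a^2+O(a^4)$. As $\Delta\to0$, therefore,
\begin{equation}\label{eq:small}
 \sM(\Delta)=\Delta^3/12+O(\Delta^5),\qquad \sM''(\Delta)=\Delta/2+O(\Delta^3).
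\end{equation}

The function $Z$ is a power series in $a,y$ with nonnegative coefficients, so $\ln Z$ is convex in $(\ln a,\ln y)$. The function $y\phi(y)$ is log-concave in $\ln y$. Marginals of log-concave functions are log-concave \cite{prekopa}, so the integral in \eqref{eq:Jprime} is log-concave in $\ln a$. With the factor $e^{-a^2/2}$, this makes $\ln\sJ'$ strictly concave in $\ln\Delta$. Hence
\[
 \frac{\sJ(\Delta)}{\Delta\sJ'(\Delta)}=\int_0^1\frac{\sJ'(t\Delta)}{\sJ'(\Delta)}\,dt
\]
increases strictly with $\Delta$, from $1$ to $\infty$. Direct differentiation gives
\[
 \frac{dR_\Delta}{d\Delta}=-\frac{\sJ(\Delta)}{\Delta^2}<0,\qquad
 \frac{d\eta_\Delta}{dR_\Delta}=1-\frac{\Delta\sJ'(\Delta)}{\sJ(\Delta)} .
\]
The last slope thus increases strictly from $0$ to $1$ as $\Delta$ grows.

The integrand $-q_\Delta\ln q_\Delta$ has Gaussian decay in the distance to the nearer endpoint, so $\sH$ is bounded and $R_\Delta\to0$ as $\Delta\to\infty$. Consequently $R_\Delta=\int_\Delta^\infty\sJ(t)t^{-2}dt$. This diverges as $\Delta\to0$, and it gives
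\begin{equation}\label{eq:Hbound}
 \sH(\Delta)\le\sqrt{2\pi}.
\end{equation}
Finally $\eta_\Delta\to1$ as $\Delta\to0$, and $\eta_\Delta\to0$ as $\Delta\to\infty$. The lemma follows. \qed

\section{Proof of Thm.~\ref{thm:ineq}}
Let $\lambda R+\mu$ be a tangent line of $\Psi$ at a positive rate. By Lemma~\ref{lem:curve}, $0<\lambda<1$, $\mu>0$, and $\eta_\Delta\le\lambda R_\Delta+\mu$ for every $\Delta$. It suffices to show that
\begin{equation}\label{eq:tangent}
 \sJ(g)-\lambda\sH(g)-\mu|g|=\int\Lambda(p,p')\,dy\le0,\qquad
 \Lambda(v,w)=\frac{w^2}{v}+\lambda v\ln v-\mu v .
\end{equation}
We compare each monotone piece of $p=\phi*g$ with the profile of an interval that has the same peak. The comparison is in the spirit of Kolmogorov's comparison theorem for functions with a bounded derivative. Step 1 is a case of the total positivity of the Gaussian kernel \cite{karlin}.

\textbf{Step 1: crossings.} Let $I$ be a bounded interval, let $q=\phi*\one_I$, and suppose that $p(y_1)=q(y_1)$. We claim:
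\begin{itemize}
\item[(a)] if $p'(y_1)=q'(y_1)$, then $p\ge q$ everywhere;
\item[(b)] if $p'(y_1)<q'(y_1)$, then $p>q$ on $(-\infty,y_1)$.
\end{itemize}
Put
\[
 E(y)=\frac{p(y)-q(y)}{\phi(y)}=\int(g-\one_I)(x)\,e^{xy-x^2/2}\,dx .
\]
Fix $y\ne y_1$, and let $\beta_0+\beta_1x$ agree with $e^{x(y-y_1)}$ at both endpoints of $I$. The slope $\beta_1$ has the sign of $y-y_1$. By convexity, $e^{x(y-y_1)}-\beta_0-\beta_1x$ is nonpositive on $I$ and nonnegative outside $I$. The same is true of $g-\one_I$. Integrating their product against $e^{xy_1-x^2/2}$ gives
\[
 E(y)\ge\beta_0E(y_1)+\beta_1E'(y_1)=\beta_1\,\frac{p'(y_1)-q'(y_1)}{\phi(y_1)} .
\]
This proves (a) and (b).

\textbf{Step 2: partial integrals for an interval.} For $q=q_\Delta$ and every $t\in(0,\infty]$, we claim that
\begin{equation}\label{eq:partial}
 \int_0^t\Lambda(q,q')\,dy\le0 .
\end{equation}
Let $\ell=-\ln q$, $a=\Delta/2$ and $y>0$. Then $\ell'(y)>0$. We first check that $\ell'''(y)\ge0$, which is an instance of the GHS inequality \cite{emn}. Let $\varrho$ be the probability density proportional to $\phi(x-y)\one_{[-a,a]}(x)$. Its mean $\bar x=y-\ell'(y)$ lies in $[0,y]$, and its third central moment is $-\ell'''(y)$. The difference $\zeta(\tau)=\varrho(\bar x+\tau)-\varrho(\bar x-\tau)$ is nonnegative for $0<\tau<a-\bar x$ and nonpositive for $\tau>a-\bar x$. Since $\int_0^\infty\tau\zeta(\tau)\,d\tau=0$,
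\[
 -\ell'''(y)=\int_0^\infty\tau\big(\tau^2-(a-\bar x)^2\big)\zeta(\tau)\,d\tau\le0 .
\]

Now $\Lambda(q,q')=q\chi$, where $\chi=\ell'^2-\lambda\ell-\mu$. We have $\chi(0)<0$ and $\chi'=\ell'(2\ell''-\lambda)$. Because $\ell''$ is nondecreasing, $\chi$ first decreases and then increases on $(0,\infty)$, where either phase may be empty. So $\chi$ changes sign at most once, from negative to positive. The integral in \eqref{eq:partial} is therefore at most the larger of its values at $t=0$ and $t=\infty$. These are $0$ and $\frac\Delta2(\eta_\Delta-\lambda R_\Delta-\mu)\le0$.

\textbf{Step 3: monotone pieces.} The function $p$ is real analytic, takes values in $(0,1)$ and vanishes at $\pm\infty$. Its derivative has no zero outside the convex hull of the support of $g$. So it has finitely many critical points. They cut the line into pieces on which $p$ is strictly monotone, and the higher end of each piece is a critical point. We show that each piece contributes at most zero to \eqref{eq:tangent}.

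After a translation and a reflection, the piece is $(0,b)$ with $b\le\infty$, $p'(0)=0$ and $p'<0$ on $(0,b)$. Choose $\Delta$ so that $q=q_\Delta$ has $q(0)=p(0)$. By (a), $p\ge q$. For $y\in(0,b)$, define $t(y)>0$ by $q(t(y))=p(y)$. Then $t(y)\le y$, and we claim that
\begin{equation}\label{eq:slope}
 |p'(y)|\le|q'(t(y))| .
\end{equation}
If this fails, apply (b) at the point $y$ to the translate of $q$ centered at $y-t(y)\in[0,y)$. It gives $p(y-t(y))>q(0)=p(0)$, which is impossible because $p$ decreases on $[0,y]$.

For $v\in(0,1)$, the function
\[
 \frac{\Lambda(v,w)}{w}=\frac wv-\frac{\lambda v\ln(1/v)+\mu v}{w}
\]
is increasing in $w>0$. Change variables from $y$ to the level $v=p(y)$, apply \eqref{eq:slope}, and change variables back along $q$. This gives
\[
 \int_0^b\Lambda(p,p')\,dy\le\int_0^{t(b-)}\Lambda(q,q')\,dy\le0
\]
by \eqref{eq:partial}. Summing over the pieces proves \eqref{eq:tangent}. Intervals give equality by the definition of $\Psi$. \qed

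\section{Proof of Thm.~\ref{thm:entropy}}
The dithered quantizer attains $1-\Psi(R)$, so it suffices to prove \eqref{eq:entropyT} and let $T\to\infty$. Put $g_s^T=g_s\one_{[-T,T]}$, so that $\sum_s|g_s^T|=2T$. For $|y|\le T$ use $V_{g_s^T}(y)\le V_{g_s}(y)$. For $|y|>T$ use the estimate $y$, whose total cost is at most $\E|z|^3<2$. By \eqref{eq:fisher},
\begin{equation}\label{eq:trunc}
 \E\sum_s\sM(g_s^T)\le\int_{-T}^TD(y)\,dy+2 .
\end{equation}

For a nonnegative summable sequence $v$, let $\mathrm{Ent}(v)=\sum_sv_s\ln(\sum_tv_t/v_s)$. This function is nonnegative, concave and homogeneous of degree one, and hence nondecreasing in $v$. Let $v_s(y)=(\phi*g_s^T)(y)$. For $|y|\le T$, monotonicity gives $\E\,\mathrm{Ent}(v(y))\le R(y)\le R$. For $y>T$ we have $v_s(y)\le e^{-(y-T)^2/2}v_s(T)$, and so $\E\,\mathrm{Ent}(v(y))\le e^{-(y-T)^2/2}R$. The case $y<-T$ is symmetric. Since $\sum_sv_s=q_{2T}$, \eqref{eq:Hbound} gives
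\[
 \E\sum_s\sH(g_s^T)=\int\E\,\mathrm{Ent}(v(y))\,dy+\sH(2T)\le2TR+\sqrt{2\pi}\,(R+1).
\]
Apply \eqref{eq:tangent} to every $g_s^T$, using the tangent at $R$. With \eqref{eq:M}, \eqref{eq:trunc} and $\lambda<1$, we get
\[
 2T-\int_{-T}^TD(y)\,dy-2\le\E\sum_s\sJ(g_s^T)\le2T\,\Psi(R)+\sqrt{2\pi}\,(R+1).
\]
Dividing by $2T$ yields \eqref{eq:entropyT}. \qed

\section{Proof of Thm.~\ref{thm:nested}}
We minimize the cost of a single cell, with Lagrange multipliers for its measure and its diameter. As in proofs of one-dimensional crystallization \cite{bl}, local changes move any configuration into a region where the cost is convex. The resulting periodic cell tiles the line when its density is $1/k$.

Let $\delta>0$ be sufficiently small. All asymptotic notation refers to $\delta\to0$ and is uniform in the number of intervals. Put
\[
 \nu=\delta^2/4,\qquad L=4\sqrt{\ln(1/\delta)},\qquad\kappa(r)=re^{-r^2/8}.
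\]
Then $\kappa(L)=L\delta^2$, $\kappa(L+1)=o(\delta^2/L)$ and $\kappa(L+2)\ge\delta^3$. Define $r_0\in(L,L+1)$ by $\kappa(r_0)=\delta^2/\sqrt L$, and let
\[
 \mathcal B=[\delta/2,\,2\delta]\times[r_0,\,L+2].
\]
A \emph{chain} is a finite union of closed intervals with lengths in $(0,2\delta]$ and gaps at least $L$. It is \emph{regular} if its lengths lie in $[\delta/2,2\delta]$ and its gaps lie in $[r_0,L+2]$.

\subsection{Reduction to Chains}
\begin{lemma}\label{lem:two}
Let $f$ be measurable, let $\Gamma_f(x_0),\Gamma_f(x_1)\le\nu$, and put $r=|x_1-x_0|$. Then $r<2\delta$ or $r>L$. In the first case, $\Gamma_f((x_0+x_1)/2)\le\nu$.
\end{lemma}
\begin{proof}
Let $\phi_i(y)=\phi(x_i-y)$. Since $(x_0-f)^2+(x_1-f)^2\ge r^2/2$,
\[
 \frac{\delta^2}2\ge\frac{r^2}2\int\min(\phi_0,\phi_1)=r^2\bar\Phi(r/2).
\]
The right side is log-concave in $r$, and it exceeds $\delta^2/2$ at $r=2\delta$ and at $r=L$. This proves the first claim.

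Suppose $x_1-x_0=r<2\delta$, and let $\xi_i=(x_i-f)\sqrt{\phi_i}\in L^2(\R)$. Then $\|\xi_i\|^2\le\nu$ and $\|\sqrt{\phi_1}-\sqrt{\phi_0}\|\le r/2$. Hence
\[
 \|\xi_1-\xi_0\|\ge\langle\xi_1-\xi_0,\sqrt{\phi_0}\rangle=re^{-r^2/8}+\langle\xi_0,\sqrt{\phi_1}-\sqrt{\phi_0}\rangle\ge0.9\,r ,
\]
so that $\langle\xi_0,\xi_1\rangle\le\nu-0.4r^2$. The Gaussian density centered at the midpoint is $e^{r^2/8}\sqrt{\phi_0\phi_1}$. Therefore
\[
 \Gamma_f\Big(\frac{x_0+x_1}2\Big)=e^{r^2/8}\langle\xi_0,\xi_1\rangle+\frac{r^2}4\le\nu+\frac{\nu r^2}4-0.15\,r^2\le\nu .\qedhere
\]
\end{proof}

Let $g:\R\to[0,1]$ vanish outside $[-T,T]$. Take $f=f_g$ and $A=\{x\in[-T,T]:\Gamma_f(x)\le\nu\}$. This set is closed by Fatou's lemma. By Lemma~\ref{lem:two} it splits into clusters of diameter at most $2\delta$ that are more than $L$ apart. Each cluster is closed under taking midpoints, so it is an interval or a point. After the isolated points are discarded, $A$ is a chain, possibly empty. By \eqref{eq:M},
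\begin{equation}\label{eq:tochain}
 \sM(g)-\nu|g|=\int g\,(\Gamma_f-\nu)\ge\int_A(\Gamma_f-\nu)\ge\sM(A)-\nu|A| .
\end{equation}

\subsection{The Cost of a Gap}
Split a chain at a gap of length $r$ into its left and right parts $A_-$ and $A_+$. Let $p_\pm=\phi*\one_{A_\pm}$ and $f_\pm=y+p_\pm'/p_\pm$. By the law of total variance,
\begin{equation}\label{eq:int}
 \mathcal I:=\sM(A_-\cup A_+)-\sM(A_-)-\sM(A_+)=\int\frac{p_-p_+}{p_-+p_+}(f_+-f_-)^2\,dy\ \ge0 .
\end{equation}

\begin{lemma}\label{lem:gap}
If $r\in[L,L+2]$, then $\mathcal I\le C\delta\kappa(r)$. If also both intervals next to the gap have length at least $\delta/2$, then $\mathcal I\ge c\,\delta\kappa(r)$.
\end{lemma}
\begin{proof}
Put the origin at the middle of the gap, and let $v=\min(p_-,p_+)$. Summing over the intervals on the side opposite to $y$ gives $v(y)\le3\delta\phi(r/2+|y|)$. For $p=p_\pm$, Jensen's inequality gives $1\ge p(y+t)\ge p(y)\exp(tp'(y)/p(y)-t^2/2)$. Taking $t=p'/p$ shows that $(p'/p)^2\le2\ln(1/p)$. Therefore
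\[
 \mathcal I\le8\int v\ln(1/v)\,dy\le C\delta\kappa(r),
\]
where we used $\ln(1/\delta)\le r^2/16$. For the lower bound, $f_+-f_-\ge r$ and $v(y)\ge\frac\delta2\phi(r/2+2\delta+|y|)$. So $\mathcal I\ge\frac\delta2r^2\bar\Phi(r/2+2\delta)\ge c\,\delta\kappa(r)$.
\end{proof}

\subsection{Convexity on Regular Chains}
Consider a regular chain with intervals $I_i$ of length $\delta\alpha_i$, and with gap $r_i$ after $I_i$. Let $\sM[i,j]=\sM(I_i\cup\dots\cup I_j)$, with $\sM[i,j]=0$ for $i>j$. For $i\le j$, set
\[
 W_{ij}=\sM[i,j]-\sM[i+1,j]-\sM[i,j-1]+\sM[i+1,j-1].
\]
Then $\sM[1,N]=\sum_{1\le i\le j\le N}W_{ij}$, and $W_{ij}$ depends only on the lengths and gaps from $I_i$ to $I_j$. Dots denote derivatives along a straight line in the variables $(\alpha_i,r_i)$.

\emph{Single intervals.} By \eqref{eq:small}, $\ddot W_{ii}\ge\delta^3\dot\alpha_i^2/5$.

\emph{Neighbors.} The term $W_{i,i+1}$ is \eqref{eq:int} for two intervals. Write $\alpha_-=\alpha_i$, $\alpha_+=\alpha_{i+1}$ and $r=r_i$. Center the gap at the origin and substitute $y=t/r$. Then $p_\pm=\delta\,\phi(y\mp r/2)K_\pm$, where
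\[
 K_\pm=\int_0^{\alpha_\pm}\exp\Big(\delta\tau\Big(\pm\frac tr-\frac r2\Big)-\frac{\delta^2\tau^2}2\Big)d\tau .
\]
Also $f_+-f_-=r+\delta(\tau_-+\tau_+)$, where $\tau_\pm$ is the mean of $\tau$ under the weight in $K_\pm$. Hence $W_{i,i+1}=\delta\kappa(r)\Theta$, with
\[
 \Theta=\int\phi\Big(\frac tr\Big)\Big(1+\frac{\delta(\tau_-+\tau_+)}r\Big)^2\frac{K_-K_+}{K_-e^{-t/2}+K_+e^{t/2}}\,dt .
\]
The exponent in $K_\pm$ is $o(1)(1+|t|)$, and so are its first two derivatives in $\tau$ and $r$. Thus the integrand of $\Theta$ and its first two derivatives in $(\alpha_-,\alpha_+,r)$ are bounded by $Ce^{-|t|/4}$. The integrand is at least $c$ for $|t|\le1$. So $\Theta\ge c$, and $\Theta$ has bounded derivatives up to order two. Since $\kappa'=(1/r-r/4)\kappa$ and $\kappa''=(r^2/16-3/4)\kappa$, writing $|\dot\alpha|^2=\dot\alpha_i^2+\dot\alpha_{i+1}^2$ we obtain
\begin{align*}
 \ddot W_{i,i+1}&\ge\delta\kappa(r)\Big[cL^2\dot r^2-CL|\dot r|\big(|\dot r|+|\dot\alpha|\big)-C\big(\dot r^2+|\dot\alpha|^2\big)\Big]\\
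 &\ge\delta\kappa(r)\big[\dot r^2-C|\dot\alpha|^2\big]\ \ge\ \delta^4\dot r_i^2-C\delta^3L^{-1/2}\big(\dot\alpha_i^2+\dot\alpha_{i+1}^2\big).
\end{align*}

\emph{Distant intervals.} Let $n=j-i\ge2$, $p_l=\phi*\one_{I_l}$ and $p=sp_i+\sum_{i<l<j}p_l+tp_j$. Taking the mixed derivative of \eqref{eq:M} in $s$ and $t$ gives
\[
 W_{ij}=-2\int_0^1\!\!\int_0^1\!\!\int\frac{p_ip_j}{p}\Big(\frac{p_i'}{p_i}-\frac{p'}p\Big)\Big(\frac{p_j'}{p_j}-\frac{p'}p\Big)\,dy\,ds\,dt .
\]
Put the origin midway between $I_i$ and $I_j$. These intervals are at least $nL$ apart, and $e^{-L^2/8}=\delta^2$, so
\[
 \frac{p_ip_j}p\le\frac{\sqrt{p_ip_j}}{2\sqrt{st}}\le\frac{C\delta^{1+2n^2}e^{-y^2/4}}{\sqrt{st}} .
\]
We can write $p_l(y)=\delta\alpha_l\int_0^1\phi(y-x_l(\tau))\,d\tau$, where $x_l(\tau)$ is linear in the variables, with bounded coefficients. Every partial derivative of $p_l$ of order at most three, in $y$ and the variables, is therefore bounded by $C(nL+|y|)^3p_l$. The same holds for $p$. It follows that $W_{ij}$ and its partial derivatives up to order two are bounded by $C(nL)^C\delta^{1+2n^2}$. The sum of these bounds over $n\ge2$ is $O(\delta^8)$, even with an extra factor $n^2$.

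\emph{Periodic configurations.} Extend a point of $\mathcal B^N$ to an $N$-periodic sequence of lengths and gaps, and let $U_N=\sum_{i=1}^N\sum_{j\ge i}W_{ij}$. The three estimates give
\[
 \ddot U_N\ge\sum_{i=1}^N\Big(\frac{\delta^3}{6}\dot\alpha_i^2+\frac{\delta^4}2\dot r_i^2\Big).
\]
So $U_N$ is strictly convex on $\mathcal B^N$. It is also invariant under cyclic shifts. Write $m(\Delta,r)=U_1$. Averaging over the shifts gives
\begin{equation}\label{eq:jensen}
 U_N\ge N\,m(\bar\Delta,\bar r),
\end{equation}
where $\bar\Delta$ and $\bar r$ are the mean length and the mean gap.

The number $m(\Delta,r)$ is the limit of $\sM[1,N]/N$ for chains with constant length $\Delta$ and gap $r$, so its definition does not involve $\delta$. By \eqref{eq:small} and the bounds above, $m=\Delta^3/12+o(\delta^3)$ on $\mathcal B$. Define
\begin{equation}\label{eq:gamma}
 \gamma=\max_{(\Delta,r)\in\mathcal B}\frac{\nu\Delta-m(\Delta,r)}{\Delta+r}=(1+o(1))\frac{\delta^3}{6L}.
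\end{equation}
A maximizer $(\Delta_*,r_*)$ has $\Delta_*\sim\delta$. It minimizes the strictly convex function $m-\nu\Delta+\gamma(\Delta+r)$, so it is unique. Since $\mathcal B$ and the objective in \eqref{eq:gamma} vary continuously with $\delta$, so does the maximizer.

\subsection{A Lower Bound for Every Chain}
We show that every chain satisfies
\begin{equation}\label{eq:F}
 F(A):=\sM(A)-\nu|A|+\gamma\diam A\ \ge-1 .
\end{equation}
This is clear if $A$ has at most one interval. Otherwise we apply two operations, each of which lowers $F$.

First, suppose that some interval is shorter than $\delta/2$. Delete it. If it had neighbors on both sides, translate the right part so that the new gap is $L+1$. By \eqref{eq:int} and Lemma~\ref{lem:gap}, $\sM$ rises by at most $C\delta\kappa(L+1)=o(\delta^3)$. The term $-\nu|A|$ rises by less than $\delta^3/8$. The diameter falls by at least $L-1$, which saves at least $(1/6-o(1))\delta^3$. So $F$ decreases. Repeat until there is no short interval or only one interval is left.

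Next, reset every gap $r\notin[r_0,L+2]$ to $L+1$, one at a time. If $r>L+2$, then $F$ changes by at most $C\delta\kappa(L+1)-\gamma<0$. If $r<r_0$, it changes by at most
\[
 C\delta\kappa(L+1)+\gamma-c\,\delta\kappa(r_0)\le C\delta^3/L-c\,\delta^3/\sqrt L<0 .
\]

It remains to treat a regular chain with $N$ intervals. Close it periodically with a last gap $L+1$. Then $U_N-\sM(A)$ is the sum of the $W_{ij}$ with $1\le i\le N<j$, which is $O(\delta^3)$. By \eqref{eq:jensen} and \eqref{eq:gamma},
\[
 U_N\ge\nu|A|-\gamma(\diam A+L+1).
\]
Hence $F(A)\ge-C\delta^3$, and \eqref{eq:F} follows.

\subsection{Completion of the Proof}
The ratio $(\Delta_*+r_*)/\Delta_*\sim L/\delta$ is continuous in $\delta$ and tends to infinity as $\delta\to0$. So it equals any given sufficiently large integer $k$ for some $\delta$, and this $\delta$ tends to zero as $k\to\infty$. Fix it and put $\Delta_k=\Delta_*$. Then \eqref{eq:gamma} reads $\nu-k\gamma=m(\Delta_*,r_*)/\Delta_*$.

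For any $k$-level quantizer, \eqref{eq:tochain} and \eqref{eq:F} give $\sM(g_s^T)\ge\nu|g_s^T|-2T\gamma-1$. Summing over $s$ and using \eqref{eq:trunc}, we find
\begin{equation}\label{eq:final}
 \frac1{2T}\int_{-T}^TD(y)\,dy\ge\frac{m(\Delta_*,r_*)}{\Delta_*}-\frac{k+2}{2T}.
\end{equation}
The cells of the nested quantizer are translates of $A_\infty=[0,\Delta_*]+k\Delta_*\Z$. Averaging over the dither gives $D_k=\Delta_*^{-1}\int_0^{k\Delta_*}V_{\one_{A_\infty}}$. As finite subchains exhaust $A_\infty$, their functions $V$ increase to $V_{\one_{A_\infty}}$. Applying this to the periods far from both ends of a long chain gives $\Delta_*D_k\le\lim_N\sM[1,N]/N=m(\Delta_*,r_*)$. The reverse inequality is \eqref{eq:final} with $T\to\infty$. This proves \eqref{eq:nestedT} and the optimality.

Finally, $k\sim L/\delta$ implies $L\sim4\sqrt{\ln k}$. So $\Delta_k\sim\delta\sim4\sqrt{\ln k}/k$ and $D_k\sim\delta^2/12\sim\frac43k^{-2}\ln k$. \qed

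\section{Proof of Thm.~\ref{thm:block}}
Here $\phi$ and $\Gamma_f$ are the $d$-dimensional versions, and $o(1)$ refers to $k\to\infty$.

\textbf{Lower bound.} Take $\delta=k^{-1/d}\ln k$, and define $\nu$ and $L$ as before, so that $L^2\sim16R$. Let a quantizer have worst-case distortion $D$, and let $Q=[-T,T]^d$. For each seed, let $f_s(y)$ be the optimal decoder of index $s$ if $y\in Q$, and let $f_s(y)=y$ otherwise. As in \eqref{eq:trunc}, some seed satisfies
\begin{equation}\label{eq:cube}
 \int_Q\min_s\Gamma_{f_s}\le\sum_s\int_Qg_s\Gamma_{f_s}\le dD|Q|+O(T^{d-1}).
\end{equation}
The first claim of Lemma~\ref{lem:two} holds in $\R^d$ with the same proof. So each set $\{x\in Q:\Gamma_{f_s}(x)\le\nu\}$ splits into clusters of diameter at most $2\delta$, and points of different clusters are more than $L$ apart. For large $T$, the $k$ indices have at most $(1+o(1))k\rho_d(2/L)^d|Q|$ clusters in total.

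Pick a point $x_0$ in a cluster of index $s$. Let $b$ be the average of $f_s$ over the ball $\|y-x_0\|\le L$ with weight $\phi(x_0-y)$. The total weight is $1-o(1)$. For $x$ in the cluster and $y$ in the ball, $\phi(x-y)\ge e^{-2\delta L-2\delta^2}\phi(x_0-y)$. Jensen's inequality thus gives $\Gamma_{f_s}(x)\ge(1-o(1))\|x-b\|^2$ throughout the cluster.

Form a codebook from all the points $b$ and a cubic grid of spacing $\delta/\sqrt d$ that covers $Q$. The grid has $o(kL^{-d})|Q|$ points, and it comes within squared distance $\nu$ of every point of $Q$. Hence every $x\in Q$ is within squared distance $(1+o(1))\min_s\Gamma_{f_s}(x)$ of the codebook. Let $T\to\infty$. Zador's theorem and \eqref{eq:cube} give
\[
 D\ge(1-o(1))\,G_d\,(k\rho_d)^{-2/d}L^2/4=(1-o(1))\,4G_d\rho_d^{-2/d}Re^{-2R}.
\]

\textbf{Upper bound.} Fix $\epsilon\in(0,1)$, and now let $L^2=16(1+\epsilon)R$. By repeating a dense packing of a large cube, we obtain a $w\Z^d$-periodic set with minimum distance at least $1$ and $n$ points per period, where $n/w^d\ge(1-\epsilon)2^d\rho_d$. Scale it to the integer period $N=\lceil w(L+2\sqrt d)\rceil$ and round its points to $\Z^d$. The result $\mathcal P$ has minimum distance at least $L+\sqrt d$. Its $N^d$ translates by $\{0,\dots,N-1\}^d$ cover each point of $\Z^d$ exactly $n$ times.

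Give each translate its own $\lfloor k/N^d\rfloor$ indices. The unit cube with corner $v\in\Z^d$ receives the indices of all translates that contain $v$. Their number is
\[
 K=n\lfloor k/N^d\rfloor\ge(1-\epsilon-o(1))\,k\rho_d(2/L)^d .
\]
Use them to label an optimal $K$-point codebook inside that cube. Two cubes that share an index are at least $L$ apart.

The worker adds a shared dither $u$ uniform on $[0,N)^d$, and sends the label of the nearest codeword of the cube containing $x+u$. Among the cubes that carry this label, the server picks the one nearest to $y+u$. It outputs the labeled codeword of that cube, minus $u$. If $\|z\|<L/2$, the cube is correct. In every case the error is at most $2\|z\|+\sqrt d$. Since $x+u$ is uniform modulo $\Z^d$, for every $y$ we have
\[
 D(y)\le(G_d+o(1))K^{-2/d}+\E\big[(2\|z\|+\sqrt d)^2;\ \|z\|\ge L/2\big].
\]
The last term is $O(L^de^{-L^2/8})=o(e^{-2R})$. Let $k\to\infty$ and then $\epsilon\to0$. \qed

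\section{Proof of Cor.~\ref{cor:workers}}
\textbf{Lower bound.} Given the seed, the indices are independent. By \eqref{eq:fisher}, the server's Fisher information is $I(\theta)=\sum_i(1-D_i(\theta))$. Give $\theta$ the prior density $B^{-1}\cos^2(\pi\theta/2B)$ on $[-B,B]$. The van Trees inequality \cite{gill} states that the Bayes risk is at least $1/(\E I(\theta)+\pi^2/B^2)$. This prior is a mixture of uniform laws on intervals $[-T,T]$, with $T\le B$ and $\E[1/(2T)]=1/B$. By \eqref{eq:entropyT} and the concavity of $\Psi$,
\[
 \E I(\theta)\le P\big(\Psi(R)+4(R+2)/B\big).
\]
With $k$ levels, \eqref{eq:nestedT} gives $\E I(\theta)\le P(1-D_k+(k+2)/B)$. Let $P\to\infty$ and then $B\to\infty$.

\textbf{Upper bound.} Fix $B$. Let $P_0=\lceil P^{2/3}\rceil$ workers send the sign of $x_i$. Clip the fraction of positive signs to $[\Phi(-B),\Phi(B)]$ and apply $\Phi^{-1}$. The resulting estimate $\theta_0$ has $\E(\theta_0-\theta)^4=O(P^{-4/3})$, uniformly in $|\theta|\le B$.

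The other workers use independent dithers. Under the rate constraint they use the dithered quantizer of a rate $R'<R$, which meets the constraint for large $P$. With $k$ levels they use the quantizer of Thm.~\ref{thm:nested}. The server obtains $\tilde x_i=\theta+z_i+e_i$, reduced modulo $k\Delta$ in the second case. The noise has density $q_\Delta/\Delta$ or its periodization. By \eqref{eq:fisher}, its Fisher information $\eta$ is $\Psi(R')$ or $1-D_k$.

Let $\psi$ be minus the logarithmic derivative of this density. Both $\psi'$ and $\psi''$ are bounded. In the first case they are one minus the variance and minus the third central moment of a law on $[-\Delta/2,\Delta/2]$. In the second case $\psi$ is smooth and periodic. Define the one-step estimator
\[
 \hat\theta=\theta_0+\frac1{\eta(P-P_0)}\sum_{i>P_0}\psi(\tilde x_i-\theta_0).
\]
Given $\theta_0=\theta+t$, each summand has mean $-\eta t+O(t^2)$ and variance $\eta+O(|t|)$. Hence
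\[
 \E(\hat\theta-\theta)^2=\frac{1+o(1)}{\eta P}+O(P^{-4/3}),
\]
uniformly in $\theta$. Letting $R'\uparrow R$ completes the proof. \qed

\end{document}
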